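\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Cp}{C^{\mathrm{plat}}}
\newcommand{\Ct}{\widetilde{C}^{\mathrm{plat}}}

\begin{document}

\title{A Platoon-Surcharge Analysis of the Route-then-Schedule Heuristic:\\
A Short Proof and a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles burn less fuel in platoons, provided that their routes and departure
times allow them to meet. Luo and Larson plan such meetings with a repeated
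route-then-schedule heuristic. Their main theorem gives five guarantees for it:
termination, two bounds on the optimality gap, and two consequences of a
noncrossing condition. We obtain the last four from a single inequality by
estimating its general term in three ways. Four of the five guarantees are
proved as originally stated. The remaining one, the general gap bound, is false
as printed, and we prove a corrected version. A family of six-vehicle instances
violates the printed bound and comes arbitrarily close to the corrected one.
\end{abstract}

{\small\textbf{\textit{Keywords---}} vehicle platooning; decomposition
heuristics; optimality gap}

\section{Introduction}
A platoon is a group of vehicles that drive closely behind one another to
reduce air resistance. Choosing routes that best exploit this effect is NP-hard
even without deadlines \citep{Larsson2015}. With deadlines, vehicles that share
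a road may be unable to use it at the same time. \citet{Bhoopalam2018} survey
the resulting planning problems.

The closest work to the present paper is that of \citet{LL}, whose repeated
route-then-schedule heuristic method (RSHM) alternates between choosing routes
and scheduling them. Their Theorem~1 collects the guarantees of the method. Its
proof uses four properties of the platoon cost (their Observation~C.1), a
proposition comparing the iteration histories of different vehicles
(Proposition~4), and a lemma with four cases (Lemma~1). It then carries out a
separate calculation for each of parts (b), (c), and (e). \citet{Zhao2022} later
modified the subproblems and the cost update, and \citet{Luo2022} studied
scheduling on fixed routes. We know of no other proof of the theorem. All
references to statements of \citet{LL} are to the arXiv version.

Several ingredients of our argument come from earlier work. We write the cost
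of a platoon as a cost per vehicle plus a surcharge. \citet{Zhao2022} formulate
their models this way when the leader saves no fuel, and the same algebra occurs
within the calculations of \citet{LL}. In these terms the cost update resembles
the slope scaling of \citet{Kim1999}, which spreads a fixed charge over the
previous flow. From the treatment of part (b) in \citet{LL} we take the sets and
indices of Definition~\ref{def:ref}, the unrolling of the cost update, and the
comparison \eqref{eq:repeat}. Our contribution is to show that these sets, used
with the surcharge, also settle parts (c)--(e) term by term.

\subsection{Description of the Coordinated Vehicle Platooning Problem}
In the coordinated vehicle platooning problem (CVPP), each vehicle must drive
from its origin to its destination within a time window and without stopping.
Vehicles that enter a road segment together may platoon on it. A planner selects
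routes, departure times, and platoons so that the fleet uses as little fuel as
possible.

\subsection{Contributions and Organization of the Paper}
We prove parts (a), (c), (d), and (e) of the theorem of \citet{LL} at full
strength. The proof is self-contained and needs none of the three auxiliary
results listed above. Part (b) cannot be proved as printed, because it is false.
We prove a corrected inequality that implies the printed one whenever two
assumptions implicit in the original derivation hold.

Section~\ref{sec:form} defines the problem and the method and states
Theorem~\ref{thm:main}. Section~\ref{sec:num} presents the counterexample.
The two supplements contain the proofs.

\section{Problem Formulation and Solution Methodology}\label{sec:form}
Section~\ref{sec:model} gives the model and introduces the surcharge.
Section~\ref{sec:rshm} describes the RSHM and its guarantees.

\subsection{A Formal Problem Description}\label{sec:model}
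Each edge $e$ of a finite directed graph has a travel time and a fuel cost
$C_e\ge0$. There are finitely many vehicles. A \emph{route assignment} $\cR$
gives each of them a path from its origin to its destination whose travel time
fits in its window. Let $N$ be the number of route assignments, and let
$\cV_e(\cR)$ be the set of vehicles that use $e$ under $\cR$.

A \emph{schedule} for $\cR$ consists of departure times that respect the windows
and, for each $e$, a partition of $\cV_e(\cR)$ into \emph{platoons}. A platoon
is a nonempty set of at most $\lambda$ vehicles that enter $e$ simultaneously.
The leader and the followers save the fractions $\sigma^l$ and $\sigma^f$ of
their fuel, where $0\le\sigma^l<\sigma^f<1$, and a lone vehicle saves nothing.
Thus $l$ vehicles driving together on $e$ cost
\[
\Cp_e(l)=\begin{cases}
lC_e & \text{if } l=0,1,\\
(1-\sigma^l)C_e+(1-\sigma^f)(l-1)C_e & \text{if } l\ge2.
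\end{cases}
\]
The CVPP minimizes the total cost of all platoons on all edges.

Put $\beta=1-\sigma^f$ and $\delta=\sigma^f-\sigma^l$. Define the
\emph{surcharge} of a nonempty vehicle set $P$ as
$s(P)=\delta+\sigma^l\mathbf{1}\{|P|=1\}$. Then
\begin{equation}\label{eq:split}
\Cp_e(|P|)=\big(\beta|P|+s(P)\big)C_e.
\end{equation}
The surcharge equals $\sigma^f$ for a single vehicle and $\delta\le\sigma^f$ for
every larger set.

\subsection{The Repeated Route-Then-Schedule Heuristic}\label{sec:rshm}
\subsubsection{RSHM Notation.}
Iteration $n$ first finds a route assignment $\cR^{(n)}$ that minimizes a
presumed cost $F^{(n)}$, defined below. It then finds a cheapest schedule for
$\cR^{(n)}$. Ties may be broken arbitrarily. The method stops when
$\cR^{(n)}=\cR^{(n-1)}$ or when some assignment has occurred a prescribed number
$K$ of times, and it returns the cheapest solution found.

Table~\ref{tab:notation} lists the notation. We fix any optimal solution of the
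CVPP and denote its data by $\cR^*$, $\cE^*$, $\cV^*_e$, $\Pi^*_e$, and $z^*$.

\begin{table}[ht]
\small
\caption{Data of iteration $n$. We set $\cV^{(0)}_e=\emptyset$.}
\label{tab:notation}
\begin{tabularx}{\textwidth}{lX}
\toprule
Symbol & Definition\\
\midrule
$\cE^{(n)}$ & edges used by $\cR^{(n)}$\\
$\cV^{(n)}_e$ & vehicles that use $e$ under $\cR^{(n)}$\\
$\Pi^{(n)}_e$ & partition of $\cV^{(n)}_e$ into platoons (empty if $e$ is unused)\\
$P^{(n)}_{v,e}$ & platoon of $\Pi^{(n)}_e$ that contains $v$\\
$z^{(n)}$ & fuel cost of the schedule found\\
\bottomrule
\end{tabularx}
\end{table}

An edge is \emph{explored} at iteration $n$ if it lies in $\cE^{(k)}$ for some
$k<n$. After its auxiliary variables are optimized out, the routing objective of
\citet{LL} is
\begin{equation}\label{eq:F}
F^{(n)}(\cR)=\sum_{e\text{ unexplored}}\Cp_e(|\cV_e(\cR)|)
+\sum_{e\text{ explored}}\ \sum_{v\in\cV_e(\cR)}C^{(n)}_{v,e}.
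\end{equation}
The prices on explored edges are updated after each iteration $m$. With
\[
\cI(m,v,e)=\big\{k:\ 1\le k\le m-2,\ \ v\in\cV^{(k+1)}_e,\ \
\Pi^{(k)}_e=\Pi^{(m)}_e\big\},
\]
the update is
\begin{equation}\label{eq:update}
C^{(m+1)}_{v,e}=\begin{cases}
\Cp_e(|P^{(m)}_{v,e}|)\big/|P^{(m)}_{v,e}| & \text{if } v\in\cV^{(m)}_e,\\[2pt]
\beta C_e & \text{if } v\notin\cV^{(m)}_e\text{ and }\cI(m,v,e)=\emptyset,\\[2pt]
C^{(k+2)}_{v,e}\text{ with }k=\max\cI(m,v,e) & \text{otherwise.}
\end{cases}
\end{equation}

\subsubsection{RSHM Discussion.}
Fix an iteration $n$. The update either charges a vehicle no surcharge or
charges it an equal share of the surcharge of one platoon in which it has
traveled. The next definition names that platoon.

\begin{definition}\label{def:ref}
The \emph{reference platoon} of $v$ on $e$ is $P_{v,e}=P^{(n_v)}_{v,e}$, where
\[
n_v=\begin{cases}
n-1 & \text{if } v\in\cV^{(n-1)}_e,\\
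1+\max\cI(n-1,v,e) & \text{if } v\notin\cV^{(n-1)}_e\text{ and }
\cI(n-1,v,e)\ne\emptyset.
\end{cases}
\]
In the remaining case $v$ has no reference platoon on $e$. For $Q\in\Pi^*_e$,
let $U_{Q,e}$ be the set of members of $Q$ that have one. Let $\cB$ be the set
of edges $e\in\cE^*$ on which all the sets $U_{Q,e}$ are empty. In particular,
$\cB$ contains every unexplored edge of $\cE^*$.
\end{definition}

The following condition combines Definitions~4 and~5 of \citet{LL}.

\begin{definition}\label{def:nc}
The first $n-1$ iterations are \emph{noncrossing} if, for every $e\in\cE^*$ and
$Q\in\Pi^*_e$, at least one of the following holds.
\begin{itemize}
\item[(i)] At most one platoon $P\in\Pi^{(n-1)}_e$ meets $Q$. If there is one,
then $|P|\ge\min\{|Q|,2\}$ and $(P\setminus Q)\cap\cV^*_e=\emptyset$. In either
case, $\cI(n-1,v,e)=\emptyset$ for all $v\in Q\setminus\cV^{(n-1)}_e$.
\item[(ii)] For every $k\le n-1$, each platoon of $\Pi^{(k)}_e$ that meets $Q$
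contains $Q$.
\end{itemize}
\end{definition}

For $l\ge1$ let $\Ct_e(l)=(\beta l+\delta)C_e$, which equals $(1-\sigma^l)C_e$
for $l=1$ and $\Cp_e(l)$ for $l\ge2$. For $e\in\cE^*$ put
\[
\gamma_e=\sum_{Q\in\Pi^*_e}\Cp_e(|Q|)-\Cp_e(|\cV^*_e|),\qquad
\Delta_e=\sum_{Q\in\Pi^*_e}\sum_{v\in U_{Q,e}}
\left(\frac{\Cp_e(|P_{v,e}|)}{|P_{v,e}|}-\frac{\Ct_e(|U_{Q,e}|)}{|U_{Q,e}|}\right).
\]
Thus $\gamma_e$ is the fuel that merging all optimal platoons on $e$ would save.
Section~\ref{app:main} proves the following theorem.

\begin{theorem}[\citealp{LL}, with part (b) corrected]\label{thm:main}
The RSHM has these properties.
\begin{itemize}
\item[\textup{(a)}] It stops after at most $(K-1)N+1$ iterations.
\item[\textup{(b)}] If $\cR^{(n)}=\cR^{(n-1)}$, then
\begin{equation}\label{eq:b}
z^{(n)}-z^*\le-\sum_{e\in\cB}\gamma_e+\sum_{e\in\cE^*\setminus\cB}\Delta_e.
\end{equation}
Moreover, $\gamma_e\ge\delta C_e(|\Pi^*_e|-1)$ for every $e\in\cE^*$. Here
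$\delta$ can be replaced by $\sigma^f$ if at most one platoon of $\Pi^*_e$ has
more than one vehicle.
\item[\textup{(c)}] If the first $n-1$ iterations are noncrossing, then
$F^{(n)}(\cR^*)\le z^*$.
\item[\textup{(d)}] If the first $n-1$ iterations are noncrossing and
$\cR^{(n)}=\cR^{(n-1)}$, then the solution returned is optimal.
\item[\textup{(e)}] If $\cR^{(n)}=\cR^{(n-1)}$ and $\cI(n-1,v,e)=\emptyset$ for
all vehicles $v$ and explored edges $e$, then
\begin{equation}\label{eq:e}
z^{(n)}-z^*\le\sum_{e\in\cE^{(n)}}\sum_{P\in\Pi^{(n)}_e}
\left[\Big(1-\frac{|P|}{\lambda}\Big)(\sigma^f-\sigma^l)
+\sigma^l\mathbf{1}\{|P|=1\}\right]C_e.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
In our notation, the inequality printed as part (b) in \citet{LL} is
\begin{equation}\label{eq:printed}
z^{(n)}-z^*\le-\sum_{e\in\cE^*\setminus\cE^{(n-1)}}\sigma^f(|\Pi^*_e|-1)
+\sum_{e\in\cE^*\cap\cE^{(n-1)}}\Delta_e.
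\end{equation}
Its derivation assumes two things about each $e\in\cE^*\setminus\cE^{(n-1)}$:
that $e$ is unexplored, and that $\gamma_e\ge\sigma^f(|\Pi^*_e|-1)$. When both
hold, \eqref{eq:b} implies \eqref{eq:printed}, since these edges then lie in
$\cB$ and every edge of $\cB$ has $-\gamma_e\le0=\Delta_e$. The next section
shows that neither assumption can be dropped.
\end{remark}

\section{Numerical Investigation}\label{sec:num}
We test both versions of part (b) on instances small enough to solve by hand.

\subsection{Problem Generation}
Take $\sigma^l=0.02$, $\sigma^f=0.1$, and $K=3$, as in the experiments of
\citet{LL}. Let $\lambda\ge3$ and $0<\varepsilon\le0.05$. Two roads lead from a
node $O$ to a node $M$. The \emph{fast road} is a single edge of cost $1$. The
\emph{slow road} has two edges, each of cost $(1-\varepsilon)/2$. A final edge
$(M,D)$ has cost $1$. Every edge takes one unit of time.

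Vehicles 1 and 2 travel from $O$ to $D$ in the window $[0,3]$. Vehicle 3 travels
from $M$ to $D$ in the window $[1,2]$. Vehicles 4, 5, and 6 form a second group,
identical to the first except that their windows are 10 units later. We call an
assignment \emph{slow} or \emph{fast} if all four vehicles leaving $O$ take the
road of that name.

\subsection{Performance of the RSHM}
The following proposition is verified in Section~\ref{app:example}.

\begin{proposition}\label{prop:example}
On these instances the RSHM behaves as follows.
\begin{center}\upshape
\begin{tabular}{llccc}
\toprule
Range & Assignments generated & $z^{(n)}-z^*$ &
Bound \eqref{eq:printed} & Bound \eqref{eq:b}\\
\midrule
$1/47<\varepsilon\le0.05$ & slow, slow & $0.2-3.76\varepsilon$ & $0.1$ & $0.12$\\
$0<\varepsilon<1/47$ & slow, fast, slow, slow & $0.2-3.76\varepsilon$ & $0.1$ & $0.2$\\
\bottomrule
\end{tabular}
\end{center}
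\end{proposition}

At $\varepsilon=0.025$ the gap is $0.106$, so \eqref{eq:printed} fails although
the fast road is unexplored. That road has cost $1$, so inserting a factor $C_e$
in \eqref{eq:printed} would not help. At $\varepsilon=0.01$ the gap is $0.1624$.
Replacing $\sigma^f(|\Pi^*_e|-1)$ by $\gamma_e$ raises the right side of
\eqref{eq:printed} only to $0.12$, so the ranges of summation must change as
well. In each row the gap tends to the bound \eqref{eq:b} as $\varepsilon$
decreases to the left end of its range.

\section{Concluding Remarks}
The proof uses noncrossing only to obtain
$|P_{v,e}|\ge\max\{|U_{Q,e}|,\min\{|Q|,2\}\}$ for $v\in U_{Q,e}$. Parts (c) and
(d) therefore hold under this weaker condition on sizes. The proof also never
uses the test $\Pi^{(k)}_e=\Pi^{(m)}_e$ in the definition of $\cI$. It applies
equally to other rules for choosing which earlier platoon a vehicle remembers.

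\appendix
\section{Supplement of Section~\ref{sec:form}}\label{app:main}
Parts (b)--(e) all follow from one inequality.

\begin{lemma}
At every iteration $n$,
\begin{equation}\label{eq:key}
F^{(n)}(\cR^*)-z^*\le-\sum_{e\in\cB}\gamma_e
+\sum_{e\in\cE^*\setminus\cB}C_e\sum_{Q\in\Pi^*_e}\sum_{v\in U_{Q,e}}
\left(\frac{s(P_{v,e})}{|P_{v,e}|}-\frac{s(Q)}{|U_{Q,e}|}\right).
\end{equation}
\end{lemma}

\begin{proof}
We compute the left side edge by edge. An unexplored edge of $\cE^*$ lies in
$\cB$ and contributes $-\gamma_e$ by \eqref{eq:F}.

Let $e\in\cE^*$ be explored. In the third case of \eqref{eq:update} we have
$v\in\cV^{(k+1)}_e$, so the price being copied was set by the first case. Hence
$C^{(n)}_{v,e}=(\beta+s(P_{v,e})/|P_{v,e}|)C_e$ if $v$ has a reference platoon,
and $C^{(n)}_{v,e}=\beta C_e$ otherwise. By \eqref{eq:split} the terms in
$\beta$ cancel against those of $z^*$, and $e$ contributes
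\[
C_e\sum_{Q\in\Pi^*_e}
\Bigg(\sum_{v\in U_{Q,e}}\frac{s(P_{v,e})}{|P_{v,e}|}-s(Q)\Bigg).
\]
If $e\in\cB$, this is $-C_e\sum_Qs(Q)=-\gamma_e-C_es(\cV^*_e)\le-\gamma_e$.
Otherwise, discard the negative terms with $U_{Q,e}=\emptyset$ and divide each
remaining $s(Q)$ equally among the members of $U_{Q,e}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q_0$ be a largest platoon of $\Pi^*_e$. Since $s(\cV^*_e)\le s(Q_0)$,
equation \eqref{eq:split} gives $\gamma_e\ge C_e\sum_{Q\ne Q_0}s(Q)\ge0$. This
proves both estimates of $\gamma_e$ in (b).

If $\cR^{(n)}=\cR^{(n-1)}$, then iterations $n-1$ and $n$ solve the same
scheduling problem. Also, the prices $C^{(n)}_{v,e}$ of the members of a platoon
of $\Pi^{(n-1)}_e$ add up to its true cost. Since $\cR^{(n)}$ minimizes
$F^{(n)}$, in this situation
\begin{equation}\label{eq:repeat}
z^{(n)}=z^{(n-1)}=F^{(n)}(\cR^{(n-1)})=F^{(n)}(\cR^{(n)})\le F^{(n)}(\cR^*).
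\end{equation}
Write $P=P_{v,e}$ and $U=U_{Q,e}$, and denote the general term of
\eqref{eq:key} by
\[
t=\frac{s(P)}{|P|}-\frac{s(Q)}{|U|}.
\]

\textbf{(a)} Among $(K-1)N+1$ iterations, some assignment occurs $K$ times.

\smallskip
\textbf{(b)} Since $s(Q)\ge\delta$, we have
$C_et\le\Cp_e(|P|)/|P|-\Ct_e(|U|)/|U|$. Now \eqref{eq:key} and
\eqref{eq:repeat} give \eqref{eq:b}.

\smallskip
\textbf{(c)} Under Definition~\ref{def:nc}(i), $U=Q\cap\cV^{(n-1)}_e$, so $P$ is
the one platoon of $\Pi^{(n-1)}_e$ that meets $Q$, and $|P|\ge\min\{|Q|,2\}$.
Under (ii), $P$ meets $Q$ in $v$ and so contains $Q$. Either way $U\subseteq P$
and $s(P)\le s(Q)$. Thus $t\le0$, and the right side of \eqref{eq:key} is
nonpositive.

\smallskip
\textbf{(d)} By \eqref{eq:repeat} and (c), $z^{(n)}\le z^*$. The solution
returned is feasible and costs at most $z^{(n)}$.

\smallskip
\textbf{(e)} By hypothesis, the vehicles with a reference platoon on $e$ are
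exactly those of $\cV^{(n-1)}_e$. Since $s(Q)\ge\delta$ and $|U|\le\lambda$, we
have $t\le s(P)/|P|-\delta/\lambda$. This upper bound is nonnegative for every
platoon $P$, so we may sum it over all edges $e$ and all $v\in\cV^{(n-1)}_e$.
Then \eqref{eq:key} and \eqref{eq:repeat} give $z^{(n)}-z^*\le G^{(n-1)}$, where
\[
G^{(k)}=\sum_eC_e\sum_{P\in\Pi^{(k)}_e}\Big(s(P)-\frac{\delta|P|}{\lambda}\Big)
=z^{(k)}-\Big(\beta+\frac{\delta}{\lambda}\Big)\sum_eC_e|\cV^{(k)}_e|.
\]
The second expression shows that $G^{(n-1)}=G^{(n)}$. The first shows that
$G^{(n)}$ is the right side of \eqref{eq:e}.
\end{proof}

\section{Supplement of Section~\ref{sec:num}}\label{app:example}
\begin{proof}[Proof of Proposition~\ref{prop:example}]
On an edge of cost $1$, the values of $\Cp_e(l)$ for $l=1,2,3,4$ are $1$,
$1.88$, $2.78$, and $3.68$. The cost per vehicle is at least $0.92$ for these
sizes, with equality only at $l=4$.

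\emph{True costs.} The two groups never meet, so consider the first. A vehicle
on the slow road reaches $M$ at time $2$ and misses vehicle 3. A vehicle on the
fast road can join it at time $1$. The cheapest schedule of the group therefore
costs $1.88+2.78=4.66$ if both vehicles take the fast road, $4.88-\varepsilon$
if one does, and $4.76-1.88\varepsilon$ if neither does. Hence the fast
assignment is optimal, and the slow assignment has gap $0.2-3.76\varepsilon$.

\emph{Iterations.} All vehicles use $(M,D)$, so this edge adds a constant to
each $F^{(n)}$. Iteration 1 selects the slow assignment, the only one that costs
just $0.92(1-\varepsilon)$ per vehicle from $O$ to $M$. At iteration 2 the slow
road is priced at $0.94(1-\varepsilon)$ per vehicle, while the best rate on the
unexplored fast road is $0.92$. So the slow assignment repeats if
$\varepsilon>1/47$, and the fast one is selected if $\varepsilon<1/47$.

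In the latter case, iteration 3 prices the fast road at $0.94$ and the slow road
at $0.9(1-\varepsilon)$, and it selects the slow assignment. The fast edge $e$
is then unused in iterations 1 and 3, so $\cI(3,v,e)=\{1\}$ for each vehicle $v$
leaving $O$. Iteration 4 again prices it at $0.94$, against
$0.94(1-\varepsilon)$ for the slow road, and the slow assignment repeats.

\emph{Bounds.} In both ranges $\cR^{(n-1)}$ is slow. The only edge of
$\cE^*\cap\cE^{(n-1)}$ is $(M,D)$, and $\Delta_{(M,D)}=2(2.88-2.78)=0.2$. The
fast edge $e$ carries two optimal platoons, so the right side of
\eqref{eq:printed} is $-0.1+0.2=0.1$. In the first range, $e\in\cB$ and
$\gamma_e=2\cdot1.88-3.68=0.08$, so \eqref{eq:b} gives $0.12$. In the second
range, the reference platoons on $e$ are the optimal pairs. Then $e\notin\cB$
and $\Delta_e=0$, so \eqref{eq:b} gives $0.2$.
\end{proof}

\end{document}
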